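# Relaxed LQG Control via Input–Output-History Representation: A Sharp Threshold for the History Length

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how long the input–output history (IOH) must be for the relaxed linear quadratic Gaussian (LQG) problem of Sadamoto and Tanaka to yield a good controller. A history of length $L=n$, the plant order, already represents the LQG controller exactly. We show that the relaxation, which adds noise of covariance $\epsilon I$ to the history, has a different critical length: the peak group delay $\tau\ge n$ of the all-pass filter formed from the Kalman filter poles. First, if $L$ exceeds $\tau$ by a multiple of $n^{1/3}\log n$, the relaxed optimum is $\mathcal O(\epsilon)$-suboptimal, with a constant independent of $n$ and $L$. Plants with poles near the unit circle need a modified history model for this bound. Next, for single-output plants and $n\le L<\tau$, the true LQG cost of every relaxed optimum is at least of order $\epsilon n^{-2}\exp(c(\tau-L)^2/n)$, whichever exact history model is used. In this range, every stationary point is also exponentially sensitive to implementation errors. For a stable diffusion chain, the critical length is $3n+\mathcal O(1)$.

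## 1. Introduction

The optimal controller for the linear quadratic Gaussian (LQG) problem is classical, but a direct search for it is delicate because the cost is neither convex nor coercive in the controller parameters. Sadamoto and Tanaka [1] proposed a policy gradient method (PGM) that removes the second difficulty. They write the controller as a static gain on an input–output history (IOH) of length $L$, and they add fictitious noise of covariance $\epsilon I$ to the history dynamics. The relaxed cost $J^\epsilon$ is coercive, and the PGM drives its gradient to zero.

For a fixed plant of order $n$ and any $L\ge n$, the loss caused by the relaxation vanishes as $\epsilon\to0$. It therefore seems that nothing is gained by taking $L>n$, and [1, Remark 1] recommends doing so as a safeguard against an unknown order. This reasoning leaves a question open: *how does the loss caused by a given $\epsilon$ depend on $L$?*

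In this study, we show that the loss undergoes a sharp transition at an explicit length $\tau$, which can be any large multiple of $n$. Our contributions are the following.

First, we prove that slightly above $\tau$ the loss is at most a constant times $\epsilon$, uniformly in $n$ and $L$ (Theorem 1). This covers multivariable and unstable plants.

Second, we prove that for single-output plants the relaxation fails below $\tau$ (Theorem 2). If $n\le L\le(1-\delta)\tau$ and $\epsilon$ is not exponentially small in $n$, every global minimizer of $J^\epsilon$ has an exponentially large LQG cost. This happens although the optimal cost is bounded and an optimal gain lies in the search space. Moreover, every stationary point amplifies implementation errors exponentially, so no initialization of the PGM avoids the difficulty. These bounds hold for each plant satisfying our assumptions.

### Related Works

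Global convergence of PGMs for state feedback was proved in [2]. The landscape of state-space LQG controllers was analyzed in [3], and Zheng and Tang [4] recently showed, in continuous time, that all full-order local minima are global. A regularized PGM converges globally for output estimation [5]. These works ask whether an optimizer can be found. We ask whether the optimizer of the relaxed problem is a good controller. The lower bounds of [6] are statistical, whereas ours hold with an exact model and exact gradients.

History parameterizations of LQG control also appear in [7, 8, 9]. In [8, 9], the history length controls the error made by truncating the Kalman filter. The representation of [1] involves no truncation, and our threshold has a different origin. It is known that direct-form realizations can be badly conditioned [10], and that overestimating the order improves the conditioning of linear prediction [11, 12]. We know of no earlier result that locates the critical length or connects it to the LQG cost.

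The proofs borrow three ideas. The Taylor coefficients of the $n$-th power of a Blaschke factor with zero $\alpha\in(0,1)$ become small beyond the index $n(1+\alpha)/(1-\alpha)$, over a range of width $n^{1/3}$; see [13] and the work of Szehr and Zarouf discussed there. Lemma 3 uses an elementary bound of this kind for general zeros. Lemma 4 adapts Soundararajan's proof [14] of the Erdős–Turán theorem; see [15] for related work on polynomials with prescribed zeros. Lemma 5 is a waterbed argument in the tradition of [16].

### Notation

Transfer functions are written in the delay variable $\lambda$. The unit circle is $\mathbb T$, the closed unit disk is $\overline{\mathbb D}$, and $\int$ denotes the mean over $\mathbb T$. We put $\|X\|_2^2:=\int\|X\|_F^2$, $\|X\|_\infty:=\max_{\mathbb T}\|X\|$, and $X^\sim(\lambda):=X(1/\lambda)^\top$. The Hardy space is $\mathcal H_2$. For $X=\sum_jX_j\lambda^j$, the $j$-th tail is $X^{[j]}:=\sum_{t\ge0}X_{j+t}\lambda^t$. Positive and negative parts are denoted by $x^\pm\ge0$.

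A *constant* is a positive number depending only on $n_u$, $n_y$, and the numbers $\kappa,\rho$ in Assumption 1. In particular, it is independent of $n$, $L$, and $\epsilon$. The constants $c,c'$ may change from line to line, and $x\lesssim y$ means $x\le c'y$.

## 2. LQG Problem

Consider the plant

$$x(t+1)=Ax(t)+Bu(t)+w(t),\qquad y(t)=Cx(t)+v(t),$$

with $x\in\mathbb R^n$, $u\in\mathbb R^{n_u}$, and $y\in\mathbb R^{n_y}$. The noises are independent, white, and Gaussian, with covariances $V_w\ge0$ and $V_v>0$. Put $s:=\operatorname{col}(u,y)$ and $W:=\operatorname{diag}(R,Q)>0$. The cost $J$ of a stabilizing strictly causal controller is the stationary mean of $s^\top Ws$.

The associated Riccati equations are

$$\begin{aligned}
P&=A^\top PA+C^\top QC-F^\top\Lambda F,&\Lambda&:=R+B^\top PB,&F&:=-\Lambda^{-1}B^\top PA,\\
\Sigma&=A\Sigma A^\top+V_w-HV_eH^\top,&V_e&:=V_v+C\Sigma C^\top,&H&:=A\Sigma C^\top V_e^{-1}.
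\end{aligned}$$

Write $A_F:=A+BF$ and $A_H:=A-HC$. Throughout, we impose the following assumption, which quantifies how well conditioned the LQG problem itself is.

**Assumption 1.** The pair $(A,C)$ is observable, and the Riccati equations have stabilizing solutions $P,\Sigma\ge0$. For given $\kappa\ge1$ and $\rho\in(0,1)$, the matrices $A,B,C,F,H,V_w,V_v^{\pm1},Q^{\pm1},R^{\pm1}$ have operator norm at most $\kappa$, and
$$\|A_F^t\|,\ \|A_H^t\|\le\kappa\rho^t,\qquad t\ge0.$$

The LQG controller is $u=\lambda F(I-\lambda A_H)^{-1}(Bu+Hy)$. We denote its cost by $J_\star$.

## 3. Preliminary

### 3.1. IOH Representation of the System

Let $L\ge n$ and $G:=\lambda C(I-\lambda A)^{-1}$, so that $y=G(Bu+w)+v$.

**Definition 1.** A *predictor of length $L$* is a real $n_y\times n_y$ polynomial $a$ with $a(0)=I$ such that both $a$ and $aG$ are polynomials of degree at most $L$.

The condition on $aG$ is equivalent to

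$$-[a_L,\dots,a_1]\,\mathcal O_L=CA^L,\qquad \mathcal O_L:=\operatorname{col}(C,CA,\dots,CA^{L-1}).\tag{1}$$

Each predictor gives an exact history model,

$$y(t)=\sum_{j=1}^L\Psi_j\operatorname{col}(u,y,w,v)(t-j)+v(t),\qquad \Psi:=[aGB,\ I-a,\ aG,\ a-I].\tag{2}$$

The model of [1, Lemma 1] uses the Moore–Penrose solution of (1), which minimizes $\|a\|_2$. We call this the *least-norm predictor*.

### 3.2. IOH Gains and the Relaxed Cost

An IOH gain $K=(K_1,\dots,K_L)$ defines the control law

$$u(t)=\sum_{j=1}^LK_js(t-j).\tag{3}$$

We identify $K$ with the polynomial $\sum_jK_j\lambda^j$. The state of the loop (2)–(3) consists of shift registers holding the last $L$ values of $u,y,w,v$. Let $\Theta_K$ be its state matrix, and let $\mathbb K$ be the set of gains for which $\Theta_K$ is Schur stable.

The relaxation adds white noise of covariance $\epsilon I$ to this state. By [1, Eq. (27)], the resulting cost on $\mathbb K$ is

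$$J^\epsilon(K)=J(K)+\epsilon\gamma_K.\tag{4}$$

Here $\gamma_K$ is the cost $\sum_{t\ge0}s^\top(t)Ws(t)$ of the noise-free loop, summed over all initial states that are coordinate unit vectors.

**Definition 2.** For $K\in\mathbb K$, let $\mathcal T_K$ be the closed-loop transfer function to $s$ from an error added to the right-hand side of (3). The *fragility* of $K$ is
$$\chi(K):=(1+\|K\|_F)\,\|\mathcal T_K\|_2\ge1.$$

If each entry of (3) is evaluated with an independent white error of standard deviation $\delta(1+\|K\|_F)$, the root-mean-square change in $s$ is $\delta\chi(K)$.

### 3.3. Frequency-Domain Representation of the Relaxed Cost

Put $E:=\lambda C(I-\lambda A_H)^{-1}$ and $D:=I-EH$. Then $DG=E$ and $D^{-1}=I+GH$. We use the standard doubly coprime factorization [17]:

$$\begin{bmatrix}Z_1\\Z_2\end{bmatrix}:=I-\lambda\begin{bmatrix}F\\C\end{bmatrix}(I-\lambda A_H)^{-1}[B,\ H],\qquad
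[Y_1,\ Y_2]:=I+\lambda\begin{bmatrix}F\\C\end{bmatrix}(I-\lambda A_F)^{-1}[B,\ H].$$

These two matrices are inverse to each other. The LQG law is $Z_1s=0$, and $Z_2=[-EB,\ D]$. The Riccati equations give the return-difference identities

$$Y_1^\sim WY_1=\Lambda,\qquad EV_wE^\sim+DV_vD^\sim=V_e.\tag{5}$$

Define
$$S:=-\Lambda^{-1}Y_1^\sim WY_2,\qquad\theta:=\rho^{1/3}.$$
The function $S$ is the Youla parameter of the best *noncausal* controller. By Assumption 1, the functions $E,D,Z_i,Y_i$ and their derivatives are bounded by constants on $|\lambda|\le\theta^{-2}$. The same holds for $S$ on $\theta^2\le|\lambda|\le\theta^{-2}$. Also, $\|\Lambda^{\pm1}\|,\|V_e^{\pm1}\|,J_\star\lesssim1$.

To a predictor $a$ we attach the polynomial

$$b:=aD^{-1}=a+(aG)H,\qquad\text{so that}\qquad \Psi=[bEB,\ I-bD,\ bE,\ bD-I].\tag{6}$$

To a gain $K$ we attach
$$\mathcal K:=[I,\ 0]-K,\qquad T:=(\mathcal KY_1)^{-1},\qquad U:=-T\mathcal KY_2.$$
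Note that $T(0)=I$ and $U(0)=0$.

Finally, we list the noise sources as *channels* $(f_k,\psi_k)$. The vectors $\operatorname{col}(f_k,\psi_k)$ are the columns of

$$\begin{bmatrix}0\\ bV_e^{1/2}\end{bmatrix}\qquad\text{and}\qquad\sqrt\epsilon\begin{bmatrix}[K^{[j]},\ 0,\ 0]\\ \Psi^{[j]}\end{bmatrix},\quad j=1,\dots,L.\tag{7}$$

Channels belonging to the $u$- and $y$-registers are called *measured*. All other channels have $f_k=0$.

**Lemma 1.** *We have $K\in\mathbb K$ if and only if $b$ and $\mathcal KY_1$ are invertible on $\overline{\mathbb D}$. In that case, put*
$$d_k:=b^{-1}\psi_k,\qquad\xi_k:=Ud_k+Tf_k,\qquad s_k:=Y_1\xi_k+Y_2d_k.$$
*Then $\mathcal T_K=Y_1T$, $J(K)\gtrsim1+\|U\|_2^2$, and $J^\epsilon(K)=\sum_k\|W^{1/2}s_k\|_2^2$. Up to a term independent of $K$, the last sum equals*
$$\mathcal X(K):=\sum_k\|\Lambda^{1/2}(\xi_k-Sd_k)\|_2^2.\tag{8}$$

*Proof.* See Appendix A.

**Lemma 2.** *For $K\in\mathbb K$,*
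$$\chi(K)\lesssim1+\gamma_K,\qquad(1+\|K\|_F)\|T\|_\infty\lesssim L^{3/2}\chi(K)^2.$$
*For every $\epsilon>0$, the sublevel sets of $J^\epsilon$ are compact.*

*Proof.* See Appendix B.

Thus $J^\epsilon$ has a minimizer whenever $\mathbb K\ne\emptyset$. The no-bifurcation condition [1, Assumption 4] is not needed.

## 4. Critical History Length for the Relaxed LQG Problem

### 4.1. Peak Group Delay

**Definition 3.** For a Schur stable matrix $X$ with eigenvalues $\alpha_1,\dots,\alpha_n$, let
$$\tau(X):=\max_{\zeta\in\mathbb T}\sum_{i=1}^n\frac{1-|\alpha_i|^2}{|\zeta-\alpha_i|^2}.$$
We write $\tau:=\tau(A_H)$.

The sum is the group delay of the all-pass filter with poles $\alpha_i$. Its mean over $\mathbb T$ is $n$, so
$$n\le\tau\le\frac{1+\rho}{1-\rho}\,n.$$
A history as long as the *mean* delay suffices to represent the LQG controller. We now show that the relaxation is governed by the *peak* delay.

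### 4.2. Analysis of Long Histories

**Lemma 3.** *There are constants $c,c'$ with the following property. Let $\ell\ge\tau$ be an integer such that*
$$\eta:=c'n^{1/3}\exp\!\big(-cn^{-1/3}(\ell-\tau)\big)\le\tfrac12.$$
*Then there is a real polynomial $q$ with $q(0)=1$ and $\deg q\le\ell-n$ such that $p:=q\det(I-\lambda A_H)$ satisfies $\|p-1\|_2^2\le2\eta$.*

*Proof.* See Appendix C.

Multiplication by $p$ turns the Kalman filter into a polynomial while barely changing it. This yields our first main result.

**Theorem 1.** *There is a constant $c_0$ such that the following holds whenever $L\ge\tau+c_0n^{1/3}\log(2n)$.*

*a) There is a predictor of length $L$ for which $\mathbb K\ne\emptyset$ and, for every $\epsilon>0$, every minimizer $K_\epsilon$ of $J^\epsilon$ satisfies*
$$0\le J(K_\epsilon)-J_\star\le J^\epsilon(K_\epsilon)-J_\star\lesssim\epsilon,\qquad\chi(K_\epsilon)\lesssim1.\tag{9}$$

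*b) The least-norm predictor has this property if*
$$\max_{\zeta\in\mathbb T}\|(\zeta I-A)^{-1}\|\le\kappa.\tag{10}$$

*Proof.* See Appendix D.

**Remark 1.** The predictor in a) is built from the Kalman gain, whereas b) concerns the model of [1] unchanged. Condition (10) cannot be dropped from b). For $A=B=C=1$, the least-norm predictor has $aG=\sum_{j=1}^L\frac{L+1-j}{L}\lambda^j$. Hence $\gamma_K\ge Q\|\Psi\|_2^2\ge2QL/3$ for every $K\in\mathbb K$, and the bound on $J^\epsilon$ in (9) is not uniform in $L$.

### 4.3. Analysis of Short Histories

**Assumption 2.** We have $n_y=1$ and $\|EB\|_2\ge1/\kappa$.

The second condition says that the input affects the output. It holds, for example, if $\|CB\|\ge1/\kappa$.

**Lemma 4.** *Let $n_y=1$ and $n\le L<\tau$. The least-norm predictor has $\mathbb K\neq\emptyset$. Every predictor with $\mathbb K\ne\emptyset$ satisfies*
$$\mathcal N:=\int\big|\log|b|\big|\ \ge\ \frac{(1-\rho)^3}{64}\,\frac{(\tau-L)^2}{n}.$$

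*Proof.* See Appendix E.

The fictitious noise reaches the plant through $1/b$. By Lemma 4, its spectrum is extremely uneven when $L$ is well below $\tau$. To make (8) small, the causal function $U$ must match the noncausal function $S$ very accurately where this spectrum is large. The next lemma shows that this forces $U$ to be large elsewhere.

**Lemma 5.** *Suppose that Assumption 2 holds, $n\le L<\tau$, and $0<\epsilon\le1$. Put $\mu:=\max_{|\lambda|=\theta}1/|b(\lambda)|$. Every $K\in\mathbb K$ satisfies*
$$\big(1+\|U\|_2^2\big)\left(1+\frac{\mathcal X(K)}{\epsilon\mu^2\|b\|_2^2}\right)\gtrsim\exp\!\Big(c\,\frac{(\tau-L)^2}{n}\Big).\tag{11}$$

*Proof.* See Appendix F.

Bounding $\mathcal X$ at minimizers and at stationary points gives our second main result.

**Theorem 2.** *Suppose that Assumption 2 holds, $n\le L<\tau$, and $0<\epsilon\le1$. Use the least-norm predictor, or any other predictor with $\mathbb K\neq\emptyset$.*

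*a) Every minimizer $K_\epsilon$ of $J^\epsilon$ satisfies*
$$J(K_\epsilon)\gtrsim\frac{\epsilon}{n^2}\exp\!\Big(c\,\frac{(\tau-L)^2}{n}\Big).$$

*b) Every $K\in\mathbb K$ with $\|\nabla J^\epsilon(K)\|_F\le1$ satisfies*
$$\chi(K)\gtrsim\frac{\epsilon^{1/10}}{n}\exp\!\Big(c\,\frac{(\tau-L)^2}{n}\Big).$$

*Proof.* See Appendix G.

For fixed or polynomially small $\epsilon$, Theorems 1 and 2 locate the transition at $L=\tau+\mathcal O(\sqrt{n\log n})$. Below it, the controller is still stabilizing, but its cost grows faster than any power of $n$ once $(\tau-L)/\sqrt{n\log n}\to\infty$.

By Lemma 2 and the descent argument of [1], the PGM with a sufficiently small step size satisfies $\nabla J^\epsilon(K_i)\to0$. Part b) therefore applies to all late iterates, from every stabilizing initial gain.

**Remark 2.** Theorem 1 and Theorem 2 a) concern global minimizers, and we do not claim that the PGM reaches them. For other stationary points, we prove fragility rather than a large nominal cost. For $n_y>1$, we prove only the sufficiency of the length in Theorem 1.

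## 5. Example

For stable plants, the threshold can be read off the open-loop poles.

**Lemma 6.** *Suppose that $(A,C)$ is observable, $\|A^t\|\le\kappa_0\rho_0^t$ with $\rho_0<1$, and $B,C,V_w,V_v^{\pm1},Q^{\pm1},R^{\pm1}$ have norm at most $\kappa_0$. Then Assumption 1 and (10) hold, and $|\tau-\tau(A)|\le\kappa$, for some $\kappa,\rho$ depending only on $\kappa_0,\rho_0,n_y$.*

*Proof.* See Appendix H.

Consider a chain of $n$ diffusively coupled cells, actuated and measured at one end:
$$A=\tfrac3{16}\operatorname{tridiag}(1,2,1),\qquad B=C^\top=\operatorname{col}(1,0,\dots,0),\qquad V_w=I,\qquad V_v=Q=R=1.$$
The plant is observable, $\|A\|<3/4$, and $CB=1$. All our assumptions therefore hold uniformly in $n$. The eigenvalues of $A$ are $\frac38\big(1+\cos\frac{i\pi}{n+1}\big)>0$, so the group delay peaks at $\zeta=1$. Comparing the sum with an integral gives
$$\tau=\frac n\pi\int_0^\pi\Big(\frac{16}{5-3\cos\omega}-1\Big)d\omega+\mathcal O(1)=3n+\mathcal O(1).$$

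For the relaxed problem of [1] and all large $n$, we conclude the following.

- If $L\ge3.1n$, then $J(K_\epsilon)-J_\star\le c'\epsilon$ for every $\epsilon>0$.
- If $n\le L\le2.9n$, then $J(K_\epsilon)\ge\mathrm e^{cn}$ for every $\epsilon\in[\mathrm e^{-cn},1]$.

For comparison, applying no control costs $J(0)\le1+\sum_{t\ge0}(9/16)^t<4$.

## 6. Conclusion

We identified the history length at which the relaxed LQG problem becomes a faithful substitute for the original one. It is the peak group delay of the Kalman filter poles. Above it, the loss is $\mathcal O(\epsilon)$ uniformly in the plant order. Below it, for single-output plants, relaxed optima are exponentially costly and all stationary points are exponentially fragile, unless $\epsilon$ is exponentially small. The exact threshold for a given multi-output plant remains open.

## Appendix A. Proof of Lemma 1

The noise registers are nilpotent, and the $s$-registers are in block companion form. Since $[-aGB,\ a]=bZ_2$,
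$$\det(I-\lambda\Theta_K)=\det\begin{bmatrix}\mathcal K\\bZ_2\end{bmatrix},\qquad
\begin{bmatrix}\mathcal K\\bZ_2\end{bmatrix}[Y_1,\ Y_2]=\begin{bmatrix}\mathcal KY_1&\mathcal KY_2\\0&b\end{bmatrix}.$$
The matrix $[Y_1,Y_2]$ is invertible on $\overline{\mathbb D}$, which proves the stability criterion. The same identity shows that

$$\mathcal Ks=f,\qquad bZ_2s=\psi\tag{A.1}$$

has the solution $s=Y_1(Ud+Tf)+Y_2d$ with $d=b^{-1}\psi$. In particular, $\mathcal T_K=Y_1T$.

The true noises enter (A.1) as $f=0$ and $\psi=b(Ew+Dv)$. By (5),
$$J(K)=\|W^{1/2}(Y_1U+Y_2)V_e^{1/2}\|_2^2,$$
which is the contribution of the first block in (7). Since $\operatorname{col}(Z_1,Z_2)(Y_1U+Y_2)=\operatorname{col}(U,I)$, we obtain $J(K)\gtrsim1+\|U\|_2^2$.

Next, start the noise-free loop from a unit entry at lag $j$. At time $t$, this entry is at lag $j+t$. It adds the corresponding column of $\Psi_{j+t}$ to $y(t)$ and that of $[K_{j+t},0,0]$ to $u(t)$. The remaining channels in (7) therefore contribute $\epsilon\gamma_K$.

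Finally, $Y_1^\sim W(Y_1S+Y_2)=0$. Hence
$$\|W^{1/2}(Y_1\xi+Y_2d)\|_2^2=\|\Lambda^{1/2}(\xi-Sd)\|_2^2+\|W^{1/2}(Y_1S+Y_2)d\|_2^2.\tag{A.2}$$
The $d_k$ do not depend on $K$, which proves (8). ∎

## Appendix B. Proof of Lemma 2

The terms of $\gamma_K$ at $t=0$ give $\|K\|_F^2\le\kappa\gamma_K$. A unit impulse added to (3) produces a unit vector $u(0)$ and $y(0)=0$. It is followed by the free response from a unit entry at lag 1. Thus $\|\mathcal T_K\|_2^2\le n_u+\kappa\gamma_K$, and the first bound follows.

Put $\nu:=1+\|K\|_F$ and $\sigma:=1/\|T\|_\infty\le1$. On $\mathbb T$, the derivative of $\mathcal KY_1$ is bounded by some $M$ with $1\le M\lesssim L^{3/2}\nu$. The least singular value of $\mathcal KY_1$ is therefore at most $2\sigma$ on an arc of length $2\sigma/M$. This gives $\|T\|_2^2\ge\|T\|_\infty/(4\pi M)$. Since $T=Z_1\mathcal T_K$, the second bound follows.

On a sublevel set of $J^\epsilon$, the quantity $\gamma_K$ is bounded, and hence so are $\|K\|_F$ and $\|T\|_\infty$. By the maximum principle, the least singular value of $\mathcal KY_1$ is bounded below uniformly on $\overline{\mathbb D}$. Every limit point thus lies in $\mathbb K$, where $J^\epsilon$ is continuous. ∎

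## Appendix C. Proof of Lemma 3

Let $\alpha_i$ be the eigenvalues of $A_H$, and put
$$\mathcal B(\zeta):=\prod_{i=1}^n\frac{\zeta-\alpha_i}{1-\bar\alpha_i\zeta}=\sum_{k\ge0}\mathcal B_k\zeta^k.$$
For $\zeta\in\mathbb T$, the log-modulus of the $i$-th factor at $\mathrm e^\sigma\zeta$ is an odd function of $\sigma$. Its derivative at $0$ is $(1-|\alpha_i|^2)/|\zeta-\alpha_i|^2$. By compactness, its third derivative is bounded by a constant for $|\sigma|\le\sigma_0:=\frac12\log(1/\rho)$. Thus
$$\log|\mathcal B(\mathrm e^\sigma\zeta)|\le\tau\sigma+c'n\sigma^3,\qquad0\le\sigma\le\sigma_0.$$
Take $\sigma=\sigma_0n^{-1/3}$. Parseval's identity on the circle of radius $\mathrm e^\sigma$ gives
$$\sum_{k>t}|\mathcal B_k|^2\lesssim\mathrm e^{-2\sigma(t-\tau)}.$$

Let $\mathcal V\subset\ell_2$ be the space of real sequences satisfying the recurrence with characteristic polynomial $\det(\zeta I-A_H)$. For $f\in\mathcal V$, the functional $\sum g_k\zeta^k\mapsto\sum g_kf(k)$ vanishes on $\det(\zeta I-A_H)\mathcal H_2=\mathcal B\mathcal H_2$. Therefore
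$$f(t)^2\le\|f\|_{\ell_2}^2\operatorname{dist}(\zeta^t,\mathcal B\mathcal H_2)^2=\|f\|_{\ell_2}^2\sum_{k>t}|\mathcal B_k|^2.$$
Summing gives $\sum_{t\ge\ell}f(t)^2\le\eta\|f\|_{\ell_2}^2$, with $\eta$ of the stated form. If $\eta\le1/2$, then $f(\ell)^2\le2\eta\sum_{t<\ell}f(t)^2$.

By the Riesz representation theorem, there are real $p_1,\dots,p_\ell$ with $\sum p_j^2\le2\eta$ such that
$$f(\ell)+\sum_{j=1}^\ell p_jf(\ell-j)=0\qquad\text{for all }f\in\mathcal V.$$
Set $p:=1+\sum p_j\lambda^j$. The values $f(0),\dots,f(n-1)$ are arbitrary, so the remainder of $\zeta^\ell p(1/\zeta)$ modulo $\det(\zeta I-A_H)$ is zero. This gives the factorization. ∎

## Appendix D. Proof of Theorem 1

Put $x:=n^{-1/3}(L-\tau)$. Call a quantity *negligible* if it is $\lesssim L^{c'}\mathrm e^{-cx}$ for constants not involving $c_0$. Since $L\lesssim n(1+x)$ and $x\ge c_0\log(2n)$, a large $c_0$ makes any negligible quantity smaller than a prescribed constant. If a polynomial of degree at most $L$ has negligible 2-norm, then it and its derivative are negligible on $\overline{\mathbb D}$.

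Take $p$ from Lemma 3 with $\ell=\lceil(L+\tau)/2\rceil$. Then $p-1$ is negligible. Moreover, $pE$, $pD$, and $pZ_1$ are polynomials of degree at most $\ell$.

We first show that (9) holds for any predictor satisfying
$$\|b\|,\ \|b'\|,\ \|b^{-1}\|\lesssim1\quad\text{on }\overline{\mathbb D}.\tag{D.1}$$
Choose the gain with $\mathcal K=pZ_1$. Then $T=p^{-1}I$ and $U=0$, so $K\in\mathbb K$ and $J(K)=J_\star$. By Lemma 1, (6), and (7),
$$\gamma_K\lesssim\sum_{j=1}^Lj\big(\|K_j\|_F^2+\|\Psi_j\|_F^2\big)\le\|\mathcal K'\|_2^2+\|\Psi'\|_2^2\lesssim1.$$
The last step uses that $\mathcal K$ and $\Psi$ have only $n_u$ and $n_y$ rows. Hence $J^\epsilon(K_\epsilon)-J_\star\lesssim\epsilon$. Since $J(K_\epsilon)\ge J_\star$, (4) gives $\gamma_{K_\epsilon}\lesssim1$, and Lemma 2 gives $\chi(K_\epsilon)\lesssim1$.

**Part a).** The predictor $a=pD$ has $b=pI$, which satisfies (D.1).

**Part b).** By (10), $D^{-1}=I+GH$ is bounded by a constant on $\mathbb T$. Thus $\Omega:=DD^\sim$ satisfies $cI\le\Omega\le c'I$ there. Spectral factorization gives a real rational $b_\infty$ and a matrix $V>0$ such that $b_\infty^{\pm1}$ are analytic on $\overline{\mathbb D}$ and
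$$b_\infty(0)=I,\qquad b_\infty\Omega b_\infty^\sim=V.$$
We have
$$V=\int b_\infty\Omega b_\infty^*\ge cI,\qquad V\le\int b_\infty^{-1}Vb_\infty^{-*}=\int\Omega\le c'I.$$
Hence $b_\infty^{\pm1}$ are bounded by constants on $\mathbb T$, and so on $\overline{\mathbb D}$.

Since $\Omega'$ is bounded near $\mathbb T$, the formula $b_\infty=V(b_\infty^\sim)^{-1}\Omega^{-1}$ bounds $b_\infty$ by a constant on a disk $|\lambda|\le1+c$. Let $\hat b$ be its Taylor polynomial of degree $L-\ell\ge x/2-1$. By Cauchy's estimates, $\hat b-b_\infty$ and its derivative are negligible on $\overline{\mathbb D}$.

For any predictor,
$$\int(b-b_\infty)\Omega b_\infty^*=\int(b-b_\infty)b_\infty^{-1}V=0,$$
and therefore
$$\|a\|_2^2=\|b_\infty D\|_2^2+\|(b-b_\infty)D\|_2^2.$$
Now $\hat bpD$ is a predictor of length $L$. The least-norm predictor thus satisfies $\|b-b_\infty\|_2\lesssim\|\hat bp-b_\infty\|_2$, which is negligible. It follows that the polynomial $b-\hat b$ and its derivative are negligible on $\overline{\mathbb D}$. This proves (D.1). ∎

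## Appendix E. Proof of Lemma 4

Put $\tilde a(\zeta):=\zeta^La(1/\zeta)$. Condition (1) reads $C\tilde a(A)=0$. For an observable single-output pair, this holds exactly when $\det(\zeta I-A)$ divides $\tilde a$. Also, $D=\det(I-\lambda A)/\det(I-\lambda A_H)$. The predictors are therefore given by
$$a=q\det(I-\lambda A),\qquad b=q\det(I-\lambda A_H),\qquad q(0)=1,\quad\deg q\le L-n.$$

For the least-norm predictor, we use the classical minimum-phase argument of linear prediction. The minimizer over complex $q$ is unique, and hence real. Suppose $q=(1-\beta\lambda)q_1$, and put $g:=q_1\det(I-\lambda A)$. Then $\beta$ minimizes $\|g-\beta\lambda g\|_2$, so
$$|\beta|=|\langle g,\lambda g\rangle|/\|g\|_2^2<1.$$
Thus $b$ has no zero in $\overline{\mathbb D}$. By Lemma 1, the gain with $\mathcal K=\det(I-\lambda A_H)Z_1$ belongs to $\mathbb K$. It has $U=0$ and cost $J_\star$.

Now take any predictor with $\mathbb K\ne\emptyset$. Then $b=\prod_{i=1}^L(1-\beta_i\lambda)$ with all $|\beta_i|<1$, where $\beta_1,\dots,\beta_n$ are the eigenvalues of $A_H$. For $k\ge1$, the $k$-th Fourier coefficient of $\log|b|$ is $-\sum_i\beta_i^k/(2k)$. Hence $|\sum_i\beta_i^k|\le2k\mathcal N$.

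For $\sigma>0$, define
$$\mathcal G(\beta):=1+2\operatorname{Re}\sum_{k\ge1}\mathrm e^{-\sigma k^2}\beta^k.$$
This harmonic function equals the heat kernel on $\mathbb T$, so it is nonnegative on $\overline{\mathbb D}$. For $|\beta|\le\rho$, it differs from $(1-|\beta|^2)/|1-\beta|^2$ by at most $2\sigma\sum k^2\rho^k\le4\sigma(1-\rho)^{-3}$. Let $\zeta$ attain the maximum defining $\tau$. Since $\sum_{k\ge1}k\mathrm e^{-\sigma k^2}\le\sum_{j\ge1}\mathrm e^{-\sigma j}\le1/\sigma$,
$$\tau-\frac{4n\sigma}{(1-\rho)^3}\le\sum_{i=1}^n\mathcal G(\bar\zeta\beta_i)\le\sum_{i=1}^L\mathcal G(\bar\zeta\beta_i)\le L+\frac{4\mathcal N}{\sigma}.$$
Choosing $\sigma=(1-\rho)^3(\tau-L)/(8n)$ proves the bound. ∎

## Appendix F. Proof of Lemma 5

Put $g:=U-S$, which is analytic on the annulus $\theta\le|\lambda|\le1$. Since $b(0)=1$ and $b$ has no zero in $\overline{\mathbb D}$, we have $\mu\ge1$ and $\int\log|b|=0$. We proceed in four steps.

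**[Step (a)]: $\mathcal X(K)\gtrsim\epsilon\|b\|_2^2\,\|g/b\|_2^2$.**

The unmeasured channels have $\xi_k-Sd_k=g\psi_k/b$. Their $\psi_k$ are $V_e^{1/2}b$ and the entries of $\sqrt\epsilon\,a^{[j]}$ and $\sqrt\epsilon\,(aG)^{[j]}$, for $1\le j\le L$. By (6), $b^{[j]}=a^{[j]}+(aG)^{[j]}H$. Moreover, $b_j=b^{[j]}-\lambda b^{[j+1]}$. At every point of $\mathbb T$, it follows that
$$\sum_{k\ \text{unmeasured}}|\psi_k|^2\gtrsim\epsilon\sum_{j=0}^L|b^{[j]}|^2\ge\frac\epsilon4\sum_{j=0}^Lb_j^2.$$
Substituting this into (8) proves the claim.

**[Step (b)]: $\|g(\lambda_0)\|\gtrsim1$ for some $\lambda_0$ with $|\lambda_0|=\sqrt\theta$.**

On $\mathbb T$, we have $Y_1^*W(Y_1S+Y_2)=0$ and $Z_2(Y_1S+Y_2)=1$. The kernel of $Y_1^*$ is spanned by $Z_2^*$. Hence
$$Y_1S+Y_2=\varpi W^{-1}Z_2^*,\qquad\varpi:=(Z_2W^{-1}Z_2^*)^{-1}\gtrsim1.$$
Let $Y_i^u$ denote the first $n_u$ rows of $Y_i$, and put $N:=EB$. Then
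$$NY_1^ug=N(Y_1^uU+Y_2^u)+\varpi NR^{-1}N^*\quad\text{on }\mathbb T.$$
The first term on the right is analytic on $\overline{\mathbb D}$ and vanishes at $0$. By Assumption 2, $\int NY_1^ug\gtrsim1$. By Cauchy's theorem, $NY_1^ug$ has the same mean over $|\lambda|=\sqrt\theta$. The claim follows because $\|NY_1^u\|\lesssim1$.

**[Step (c)]: $\int\log^-\|g\|\lesssim\log(2+\|U\|_2)$.**

Let $\omega$ be the harmonic measure of the annulus at $\lambda_0$. Its density with respect to arc length is continuous and strictly positive [18]. By rotational symmetry, it lies between two constants. Subharmonicity gives
$$\log\|g(\lambda_0)\|\le\int_{\{|\lambda|=\theta\}\cup\mathbb T}\log\|g\|\,d\omega.$$
On the inner circle, $\|g\|\lesssim1+\|U\|_2$. On $\mathbb T$, Jensen's inequality gives $\int\log^+\|g\|\le\log(1+\|g\|_2)$. Moving the negative part on $\mathbb T$ to the left and using Step (b) proves the claim.

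**[Step (d)]: Proof of (11).**

The function $\varphi:=-\log(\mu|b|)$ equals $\log\|g/(\mu b)\|-\log\|g\|$ almost everywhere on $\mathbb T$. By Jensen's inequality and Step (c),
$$\int\varphi^+\lesssim\log\big(1+\mu^{-1}\|g/b\|_2\big)+\log(2+\|U\|_2).$$
On the other hand, $\varphi$ is harmonic on $\overline{\mathbb D}$ and vanishes at a point of modulus $\theta$. The Poisson kernel at that point lies between $\frac{1-\theta}{1+\theta}$ and $\frac{1+\theta}{1-\theta}$. Therefore
$$\int\varphi^+\gtrsim\int\varphi^-\ge\int\log^+|b|=\mathcal N/2.$$
Combining the two estimates gives
$$(2+\|U\|_2)\big(1+\mu^{-1}\|g/b\|_2\big)\ge\mathrm e^{c\mathcal N}.$$
Squaring and applying Step (a) and Lemma 4 yields (11). ∎

## Appendix G. Proof of Theorem 2

By (6), $\|\Psi\|_2\lesssim\|b\|_2$. A vector polynomial $X$ of degree at most $L$ satisfies $\|X\|_\infty^2\le(L+1)\|X\|_2^2$. Since $\epsilon\le1$, (7) gives
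$$\sum_k\|\psi_k\|_\infty^2\lesssim L^2\|b\|_2^2,\qquad\sum_k\|f_k(K)\|_\infty^2\lesssim L^2\|K\|_F^2,\tag{G.1}$$
where $f_k(K)$ displays the linear dependence of $f_k$ on the gain. Recall also that $L<\tau\lesssim n$.

### G.1. Global minimizers

Consider the state-feedback problem for (2) with empty noise registers, no noise, and stage cost $s^\top Ws$. Its state is the history of $s$. It is stabilizable because $\mathbb K\neq\emptyset$. It is detectable because $s\equiv0$ empties the state in $L$ steps. Its linear quadratic regulator is therefore a gain $K_\circ\in\mathbb K$ that is optimal from every initial state. We estimate $\mathcal X(K_\circ)$.

For a polynomial $\psi$, Parseval's identity on $|\lambda|=\theta$ bounds the Laurent coefficients of $S\psi/b$ with nonpositive index. This gives
$$\min_{\xi\in\lambda\mathcal H_2}\|\xi-S\psi/b\|_2\le\max_{|\lambda|=\theta}\|S\psi/b\|\lesssim\mu\|\psi\|_\infty.\tag{G.2}$$

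A measured channel corresponds to an initial state of the regulator problem. The finite-cost trajectories from that state are exactly $Y_1\xi+Y_2d_k$ with $\xi\in\mathcal H_2$. By the optimality of $K_\circ$, (A.2), and (G.2),
$$\|\xi_k-Sd_k\|_2\lesssim\mu\|\psi_k\|_\infty.\tag{G.3}$$

Next, consider the plant equation $bZ_2s=1$. Its finite-cost solutions with $u(0)=0$ are $Y_1\xi+Y_2/b$ with $\xi\in\lambda\mathcal H_2$. They all have $y(0)=1$, and from time 1 onward they are the finite-cost trajectories from one common state. The solution produced by $K_\circ$, which has $\xi=U/b$, is thus optimal among them. By (G.2), $\|(U-S)/b\|_2\lesssim\mu$. Hence (G.3) also holds for the unmeasured channels.

Summing over all channels and using (G.1), we obtain
$$\mathcal X(K_\epsilon)\le\mathcal X(K_\circ)\lesssim L^2\mu^2\|b\|_2^2.$$
At $K_\epsilon$, the second factor in (11) is therefore $\lesssim n^2/\epsilon$. The first factor is $\lesssim J(K_\epsilon)$ by Lemma 1. This proves a).

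### G.2. Approximately stationary points

Fix $K\in\mathbb K$, and put $\nu:=1+\|K\|_F$ and $r_k:=\xi_k-Sd_k$. Differentiating (A.1) along a gain direction $\Delta$ gives
$$\dot\xi_k=T\big(\Delta s_k+f_k(\Delta)\big).$$
Let $\mathcal F:=\mathcal K(Y_1S+Y_2)Z_2$. Since $Z_2s_k=d_k$, we have $T\mathcal Fs_k=(S-U)d_k$. Hence
$$r_k+\dot\xi_k=T\big[(\Delta-\mathcal F)s_k+f_k(K+\Delta)\big].\tag{G.4}$$

We now construct a direction that makes (G.4) small. Cauchy's estimates on $|\lambda|=\theta^{\pm2}$ show that the Laurent coefficients of $\mathcal F$ satisfy
$$\|\mathcal F_{-i}\|+\|\mathcal F_{L+1+i}\|\lesssim\nu\theta^{2i},\qquad i\ge0.$$
Let $\phi_i$ be the Taylor polynomial of $1/b$ of degree $i$. Then $\|\phi_i\|_\infty\lesssim\mu\theta^{-i}$, and $1-b\phi_i$ contains only the powers $\lambda^{i+1},\dots,\lambda^{i+L}$. Define
$$\Delta:=\sum_{j=1}^L\mathcal F_j\lambda^j+\sum_{i\ge0}\mathcal F_{-i}\lambda^{-i}(1-b\phi_i)+\sum_{i\ge0}\mathcal F_{L+1+i}\lambda^{L+1+i}(1-b\phi_i)^\sim.$$
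The series converge, have real coefficients, and contain only $\lambda,\dots,\lambda^L$. Thus $\Delta$ is a gain direction. Summing the geometric bounds and using $\|\mathcal F\|_2\lesssim\nu$, we get
$$\|\Delta-\mathcal F\|\lesssim\nu\mu|b|\ \ \text{on }\mathbb T,\qquad\|\Delta\|_F=\|\Delta\|_2\lesssim\nu\mu\|b\|_2.\tag{G.5}$$

Since $bs_k=Y_1T(bf_k-\mathcal KY_2\psi_k)+Y_2\psi_k$, (G.1) gives
$$\sum_k\|bs_k\|_2^2\lesssim L^2\nu^2\|T\|_\infty^2\|b\|_2^2.$$
Together with (G.1), (G.4), (G.5), and Lemma 2, this yields
$$\sum_k\|r_k+\dot\xi_k\|_2^2\lesssim L^2\big(\nu\|T\|_\infty\big)^4\mu^2\|b\|_2^2\lesssim L^8\chi(K)^8\mu^2\|b\|_2^2.$$
On the other hand, expanding the square gives
$$\sum_k\|\Lambda^{1/2}(r_k+\dot\xi_k)\|_2^2\ge\mathcal X(K)+\langle\nabla J^\epsilon(K),\Delta\rangle.$$

If $\|\nabla J^\epsilon(K)\|_F\le1$, these bounds and (G.5) imply
$$\mathcal X(K)\lesssim L^8\chi(K)^8\mu^2\|b\|_2^2.$$
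Moreover, $\|U\|_2\le\|T\|_2\|\mathcal KY_2\|_\infty\lesssim\sqrt L\,\chi(K)$. Substituting both estimates into (11) gives
$$\epsilon^{-1}L^9\chi(K)^{10}\gtrsim\exp\!\big(c(\tau-L)^2/n\big),$$
which proves b). ∎

## Appendix H. Proof of Lemma 6

In this proof, all bounds depend only on $\kappa_0,\rho_0,n_y$. Since $A$ is stable, the stabilizing Riccati solutions exist and satisfy
$$0\le P\le\sum_t(A^t)^\top C^\top QCA^t,\qquad0\le\Sigma\le\sum_tA^tV_w(A^t)^\top.$$
Hence $F$, $H$, and $V_e$ are bounded. By (5), $D$ is bounded on $\mathbb T$. So are $(I-\lambda A)^{-1}$, which gives (10), and
$$(I-\lambda A_H)^{-1}=(I-\lambda A)^{-1}(I-HDG).$$
The maximum principle and a Neumann series extend the last bound to a disk $|\lambda|\le1+c$. Cauchy's estimates then give the required decay of $A_H^t$. The argument for $A_F$ is dual.

Finally, the sum in Definition 3 equals $n-2\operatorname{Re}\big(\lambda\frac{d}{d\lambda}\log\det(I-\lambda X)\big)$ at $\lambda=\bar\zeta$. Since $\det D=\det(I-\lambda A)/\det(I-\lambda A_H)$,
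$$|\tau-\tau(A)|\le2\max_{\mathbb T}|\operatorname{tr}(D^{-1}D')|,$$
which is bounded. Enlarging $\kappa$ completes the proof. ∎
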